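\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{Two-Dimensional Isotonic Regression of Bounded Integer Data\\[3pt] in Near-Linear Work and Polylogarithmic Depth}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:~}
The fast algorithms for isotonic regression on points in the plane are serial scans.
We give parallel algorithms which do nearly as little work.
For $n$ points in arbitrary position, with integer values and weights bounded by a polynomial in $n$, exact $L_1$ and $L_2$ isotonic regressions can be found deterministically with $n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.
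For such weights the same bounds hold for $L_0$ regression on a linear order, which is the heaviest increasing subsequence problem.
The method repeatedly compresses dynamic programming tables, with errors proportional to the remaining optimality gap.
In four dimensions (three for $L_0$) regression is as hard as minimum cut in arbitrary directed graphs, and is P-hard when weights are unbounded.
In three dimensions we show that no reduction from minimum cut can reproduce all optimal solutions on a subset of the points, but leave the parallel complexity open.

\section{Introduction}

Suppose the risk of a side effect is believed to increase with both the dose of a drug and the length of treatment, and nothing else is assumed about its form.
Each patient gives a point in the plane and a noisy observation, and a natural estimate of the risk is the increasing function closest to the observations.

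Formally, a function $g$ on a partially ordered set $(V,\prec)$ is \textit{isotonic} if $u\prec v$ implies $g(u)\le g(v)$.
Given values $f$ and positive weights $w$, an $L_p$ \textit{isotonic regression} is an isotonic $g$ minimizing
$$
\begin{array}{ll}
\sum_v w(v)\,\one(g(v)\ne f(v)) & p=0,\\[3pt]
\sum_v w(v)\,|g(v)-f(v)|^p & 1\le p<\infty .
\end{array}
$$
In $d$ dimensions, $V$ is a set of $n$ distinct points ordered coordinate-wise.
On a linear order the vertices left unchanged by an $L_0$ regression form a nondecreasing subsequence of maximum weight.

For integer data the serial complexity is essentially known.
Stout~\cite{Stout21} reduces regression in any fixed dimension to flows in graphs of near-linear size, and flows can be found in almost linear time~\cite{CKLPPS}.
In two dimensions, $L_1$ and $L_2$ need only dynamic programming and partitioning~\cite{Stout13}.
The final remarks of~\cite{Stout21} point to the need for parallel algorithms.
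These exist for $L_2$ on a linear order, which is a convex hull problem (see, e.g.,~\cite{Raikova}).
For a full 2-dimensional grid one can use parallel shortest paths in grid graphs~\cite{AALM}.

Points in arbitrary position are harder.
We measure parallel algorithms by their \textit{work}, the total number of operations, and their \textit{depth}, the number of parallel steps.
The notation $\Ot$ hides powers of $\log n$.
Embedding the points in an $n\times n$ grid gives $\Ot(1)$ depth, but quadratic work.
Using the parallel flow algorithm of~\cite{BGJV} in Stout's reduction gives $\Ot(n^{1.5})$ work and $\Ot(\sqrt n)$ depth.

The difficulty already appears for increasing subsequences.
Without weights, Cao, Huang, and Su~\cite{CHS} achieve $\Ot(n)$ work and $\Ot(1)$ depth using Tiskin's unit-Monge matrices~\cite{Tiskin}.
Handling weights by repeating elements makes the work proportional to the total weight.
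The weighted algorithm of Gu et al.~\cite{GMSSW} has $\Ot(n)$ work, but its depth is proportional, up to logarithms, to the length of the longest increasing subsequence.
General shortest path algorithms~\cite{CF}, applied to a sparse dag representing the ordering, give $\Ot(n)$ work and $n^{1/2+o(1)}$ depth.

We obtain $\Ot(n)$ work and $\Ot(1)$ depth for weighted $L_0$ regression on a line, and for $L_1$ and $L_2$ regression in the plane, when the data are polynomially bounded integers.
Both bounds are optimal up to logarithmic factors, and we know of no earlier algorithm achieving them together for any of these problems.

Section~\ref{sec:background} introduces the staircase problem, which underlies all of the algorithms.
Section~\ref{sec:tables} shows how to multiply and compress its dynamic programming tables, and Section~\ref{sec:stair} uses compressed tables to solve it exactly.
Section~\ref{sec:regression} gives the regression algorithms, Section~\ref{sec:higher} considers higher dimensions, and Section~\ref{sec:final} has a summary and open questions.

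\section{Background}\label{sec:background}

The model is a CREW PRAM.
Standard operations, including finding the leading bit, take unit time on integers polynomial in $n$ and the input values.
Sorting, prefix sums, and building a range tree on weighted points in the plane all take near-linear work and polylogarithmic depth.
A range tree gives the total weight in a quadrant in polylogarithmic time.

The input to the \textit{staircase problem} is a sequence of integer costs $c_1,\dots,c_n$, of either sign, and heights $y_1,\dots,y_n\in\{1,\dots,n\}$.
The goal is to find integers $0\le h_1\le\dots\le h_n\le n$ minimizing
$$\sum_{t=1}^n c_t\,\one(h_t\ge y_t).$$
Let $\OPT$ be the minimum and let $W=2+\sum_t|c_t|$.
We assume $n\ge2$.

A \textit{block} is an interval $I=(l,r]$ of indices.
For $0\le i\le j\le n$, let $D_I(i,j)$ be the minimum cost of the terms in $I$ subject to $i\le h_{l+1}\le\dots\le h_r\le j$.
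We write $D_t$ when $I=\{t\}$.
Define
$$(A\otimes B)(i,j)=\min_{i\le q\le j}\,\big(A(i,q)+B(q,j)\big),\qquad
(A\otimes g)(i)=\min_{j\ge i}\,\big(A(i,j)+g(j)\big).$$
These operations are associative and are monotone in each argument.
If $I$ is split into a left part $I'$ and a right part $I''$ then $D_I=D_{I'}\otimes D_{I''}$.
Fix a balanced binary tree of blocks, of height $H=\lceil\log_2n\rceil$.
Multiplying up the tree solves the problem in small depth, but a block of $k$ indices has a table of about $k^2$ entries.

To avoid this we proceed as follows.
\begin{itemize}
\item Keep a lower bound on the cost of finishing from each index and height.
\item Going up the tree, replace each table by a lower estimate of near-linear size. The error in an entry is a small fraction of its slack with respect to the current bounds.
\item Going down the tree, compute new bounds from the estimates. This halves the gap to $\OPT$, so $O(\log W)$ rounds give the exact answer.
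\end{itemize}
Klein and Subramanian~\cite{KS93,KS97} similarly obtain exact shortest paths by repeated approximation and reweighting.
Their graphs are explicit, while the grid underlying the staircase problem has about $n^2$ vertices.
We can afford to write down neither the grid nor the lower bounds on it.

\section{Dynamic Programming Tables}\label{sec:tables}

Let $Y\subseteq\{1,\dots,n\}$ have $k\ge 1$ elements.
The \textit{rank} of a height $i$ is the number of elements of $Y$ which are at most $i$.
A \textit{table over} $Y$ is an integer function $T(i,j)$, $0\le i\le j\le n$, such that
\begin{itemize}
\item $T(i,j)$ depends only on the ranks of $i$ and $j$, and
\item for each $a\ge1$ the \textit{slope} $s_a(j)=T(a-1,j)-T(a,j)$, defined for $j\ge a$, is nonpositive and is nondecreasing in $j$.
\end{itemize}
Note that $s_a=0$ if $a\notin Y$.
We store the first row $T(0,\cdot)$ by rank, and for each $a\in Y$ the initial value and the jumps of $s_a$.
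The \textit{size} of $T$ is $k$ plus the total number of jumps, which is $O(n^2)$ at worst.
A table over $Y$ is also a table over any superset of $Y$.

$D_t$ is a table over $\{y_t\}$ of size 1, since its slope at $y_t$ is the constant $\min(-c_t,0)$.
All tables that we use have entries in $[-2W,W]$.

\subsection{Multiplication}

Part a) below is a parallel form of the divide-and-conquer multiplication of sparse Monge matrices, due to Tiskin~\cite{Tiskin}, Russo~\cite{Russo}, and Gawrychowski, Gorbachev, and Kociumaka~\cite{GGK}.
The unit-weight case was parallelized in~\cite{CHS}.

\begin{lemma}\label{lem:mult}
Let $A$ and $B$ be tables over $Y$, of total size $s$, with entries in $[-2W,W]$.
\begin{itemize}
\item[a)] $A\otimes B$ is a table over $Y$, and can be found with $\Ot(s)$ work and $\Ot(1)$ depth.
\item[b)] Let $g$ be nondecreasing, with its values given on a set $Z\supseteq Y$. Then $A\otimes g$ is nondecreasing, and its values on $Z$ can be found with $\Ot(s+|Z|)$ work and $\Ot(1)$ depth.
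\end{itemize}
\end{lemma}

\noindent\textit{Proof.}
For a matrix $M$ indexed by $0,\dots,k$, and $1\le a,b\le k$, the \textit{cell} $(a,b)$ has value
$$\delta(a,b)=M(a-1,b)+M(a,b-1)-M(a-1,b-1)-M(a,b).$$
$M$ is \textit{Monge} if all cells are nonnegative.
Since
$$M(i,j)=M(i,0)+M(0,j)-M(0,0)-\sum_{a\le i,\ b\le j}\delta(a,b),$$
any entry can be evaluated in $\Ot(1)$ time from the first row, the first column, and a range tree on the nonzero cells.

Index $A$ by ranks, and extend it below the diagonal by $A(i,j)=A(j,j)+7W(i-j)$.
Do the same for $B$.
This sets $s_a(j)=-7W$ for $j<a$, so the extended matrices are Monge and have at most $s$ nonzero cells in total.
Let $C(i,j)=\min_{0\le q\le k}(A(i,q)+B(q,j))$.
It is well known that such a product of Monge matrices is Monge (see~\cite{GGK}).
If $i\le j$, a choice of $q\in[i,j]$ gives at most $2W$, and any other choice gives at least $3W$.
Thus $C$ agrees with $A\otimes B$ on and above the diagonal, and the slopes of $A\otimes B$ are nondecreasing.
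They are nonpositive because those of $A$ are.
Their jumps are cells of $C$, so it remains to find the first row, first column, and nonzero cells of $C$.

Split the range of $q$ by a balanced binary tree.
For a node $K$, with first element $q_K$, let
$$C_K(i,j)=\min_{q\in K}\big(A(i,q)+B(q,j)\big),\qquad
\widehat C_K(i,j)=C_K(i,j)-A(i,q_K)-B(q_K,j).$$
These two matrices have the same cells.
Call row $a$ \textit{active} if $A$ has a nonzero cell $(a,q)$ with $q-1,q\in K$.
Call column $b$ active if $B$ has a nonzero cell $(q,b)$ with $q-1,q\in K$.
Let $s_K$ be the number of cells of these two kinds.
On each level of the tree the $s_K$ sum to at most $s$.

If row $a$ is not active then $A(a,q)-A(a-1,q)$ is constant on $K$, so rows $a-1$ and $a$ of $\widehat C_K$ are equal.
The same holds for columns.
We store the first row and column of $\widehat C_K$ at 0 and at the active indices, together with its nonzero cells.
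This allows any entry of $C_K$ to be evaluated.
At a leaf, $\widehat C_K=0$.

Suppose $K$ has left child $K'$ and right child $K''$, so that $C_K=\min(C_{K'},C_{K''})$.
Let $F=C_{K'}-C_{K''}$.
Since $\Delta(q)=A(a,q)-A(a-1,q)$ is nonincreasing in $q$,
$$C_{K'}(a,j)-C_{K'}(a-1,j)\ \ge\ \min_{K'}\Delta\ \ge\ \max_{K''}\Delta\ \ge\ C_{K''}(a,j)-C_{K''}(a-1,j).$$
Hence $F$ is nondecreasing in its first index, and similarly in its second.
It changes only at indices active for $K$.

Call a cell $(a,b)$, with $a$ and $b$ active, \textit{mixed} if $F(a-1,b-1)\le0<F(a,b)$.
In the grid of active indices each diagonal has at most one mixed cell, so there are at most $s_K$ of them.
They can be listed after a binary search for the first positive entry of $F$ in row 0 and in each active row.
At any other cell with active indices, one child gives the minimum at all four corners.
Thus each nonzero cell of $C_K$ is mixed or is a nonzero cell of a child.
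We evaluate these candidates, and the first row and column, in parallel.
By induction $C_K$ has $O(s_K\log n)$ nonzero cells, so each level takes $\Ot(s)$ work and $\Ot(1)$ depth.
This proves a).

For b), $A\otimes g$ is nondecreasing because the slopes are nonpositive.
Since $g$ is nondecreasing, the best height of each rank is the lowest one allowed, so
$$(A\otimes g)(i)=\min\Big\{A(i,i)+g(i),\ \min_{b\in Y,\ b>i}\big(A(i,b)+g(b)\big)\Big\}.$$
The inner minimum depends only on the rank of $i$.
Its largest minimizer is nondecreasing in this rank, because the slopes are nondecreasing.
Find it for the middle rank, split the candidates $b$ there, and solve the two halves in parallel.
This evaluates $O(k\log n)$ entries.~$\Box$

\subsection{Compression}

Repeated multiplication can increase the size, so we need a way to reduce it.
A nonnegative Monge matrix is a nonnegative combination of rows, columns, and corner rectangles~\cite{RW}, which suggests rounding the pieces separately.
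The next lemma does this in a way that needs only $2k$ values of the function $g$ against which errors are measured.
Let $\varepsilon=1/(2H)$, and let $Z(Y)=\{a-1,a : a\in Y\}$.

\begin{lemma}\label{lem:compress}
Let $P$ be a table over $Y$, of size $s$, with entries in $[-2W,W]$.
Let $g$ be a nondecreasing integer function with $|g|\le W$, whose values are given on $Z(Y)$, and let
$$N(i,j)=P(i,j)+g(j)-(P\otimes g)(i).$$
With $\Ot(s)$ work and $\Ot(1)$ depth one can find a table $T$ over $Y$, of size $O(|Y|\log n\log W)$, such that
$$P-\varepsilon N\ \le\ T\ \le\ P .$$
\end{lemma}

\noindent\textit{Proof.}
$N$ is nonnegative and has a zero in every row.
Let $s_a$ be the slopes of $P$, and put
$$\theta_a=(P\otimes g)(a-1)-(P\otimes g)(a),\qquad
d_a(j)=N(a-1,j)-N(a,j)=s_a(j)-\theta_a .$$
Then $\theta_a\le0$, and $d_a(j)$ is nondecreasing for $j\ge a$.

We first show that each column of $N$ is nonincreasing and then nondecreasing.
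Let $z(i)\ge i$ be the position of the last zero in row $i$.
We have $d_a(z(a))\ge0$.
If $z(a-1)>z(a)$ then $d_a(z(a-1))<0$, which is impossible since $d_a$ is nondecreasing.
So $z$ is nondecreasing.
If $d_a(j)<0$ then $j<z(a)$.
If $d_b(j)>0$ then $j>z(b-1)$, since either $z(b-1)=b-1$ or $d_b(z(b-1))\le0$.
Both cannot happen with $a<b\le j$, as that would give $z(b-1)<z(a)$.
This proves the claim.
Writing $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, it follows that
\begin{equation}\label{eq:valley}
\sum_{i<a\le j}d_a(j)^+\ +\sum_{1\le a\le i}d_a(j)^-\ =\ N(i,j)-\min_{i'\le j}N(i',j)\ \le\ N(i,j).
\end{equation}

For an integer $x$, let $\langle x\rangle$ keep the sign and the leading $1+\lceil\log_2(1/\varepsilon)\rceil$ bits of $x$, with the other bits set to 0.
This map is nondecreasing and moves $x$ toward 0 by at most $\varepsilon|x|$.
On integers of magnitude $O(W)$ it takes $O(\log n\log W)$ values.
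Let $e_a(j)=d_a(j)-\langle d_a(j)\rangle$ for $a\in Y$, and $e_a=0$ otherwise.
Define
$$T(i,j)=P(i,j)-\sum_{i<a\le j}e_a(j)^+-\sum_{1\le a\le i}e_a(j)^- .$$
Since $e_a^+\le\varepsilon d_a^+$ and $e_a^-\le\varepsilon d_a^-$, inequality~(\ref{eq:valley}) gives $P-\varepsilon N\le T\le P$.

Only $a\in Y$ contribute to the sums, and $e_a(j)$ depends only on the rank of $j$, so $T$ depends only on ranks.
For $a\in Y$ the slope of $T$ is
$$s_a(j)-e_a(j)=\theta_a+\langle s_a(j)-\theta_a\rangle .$$
This is nondecreasing and has $O(\log n\log W)$ jumps.
It lies between $s_a(j)$ and $\theta_a$, so it is nonpositive.
Thus $T$ is a table of the stated size.

Lemma~\ref{lem:mult}\,b), with $Z=Z(Y)$, gives $\theta_a$ for all $a\in Y$, and the new slopes are then found piece by piece.
The first row of $T$ is $P(0,j)-\sum_{a\le j}e_a(j)^+$.
This is a sum of step functions with $O(s)$ pieces in all, and is found by sorting and prefix sums.~$\Box$

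\section{The Staircase Problem}\label{sec:stair}

A \textit{system of bounds} is a sequence $g_0,\dots,g_n$ of nondecreasing integer functions on $\{0,\dots,n\}$ such that
$$g_n=0,\qquad g_t\ge-W\quad(0\le t\le n),\qquad g_{t-1}\le D_t\otimes g_t\quad(1\le t\le n).$$
It follows that $g_l\le D_I\otimes g_r$ for every block $I=(l,r]$.
In particular $g_t\le W$ and $g_0(0)\le\OPT$.
The \textit{gap} of the system is $\OPT-g_0(0)$.
The constant functions $g_t=-\sum_{u>t}|c_u|$ form a system, and its gap is less than $W$ because $\OPT\le0$.

The algorithm is given in Figure~\ref{fig:stair}.
For a block $I$ let $Y_I=\{y_t:t\in I\}$ and $Z_I=Z(Y_I)$.
We first analyze the algorithm as if the functions $g_t$ were known everywhere, and then show that few of their values are needed.

\begin{figure}
\begin{enumerate}
\item Start with the constant system of bounds.
\item Repeat $\lceil\log_2W\rceil$ times:
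\begin{enumerate}
\item \textit{Upward pass.} At a leaf let $T_I=D_I$. At any other block $I=(l,r]$, with children $I'=(l,m]$ and $I''=(m,r]$, let $P_I=T_{I'}\otimes T_{I''}$, and let $T_I$ be the result of compressing $P_I$ over $Y_I$ with $g=g_r$.
\item \textit{Downward pass.} Let $g'_n=0$ and $g'_0=T_{(0,n]}\otimes g'_n$. Starting at the root, at each non-leaf block let $g'_m=T_{I''}\otimes g'_r$.
\item Replace $g$ by $g'$.
\end{enumerate}
\item Make one more upward pass, and trace an optimal solution down the tree.
\end{enumerate}
\caption{Exact parallel solution of the staircase problem}\label{fig:stair}
\hrulefill
\end{figure}

For a table $T$ attached to the block $(l,r]$, define its \textit{slack} by
$$[T](i,j)=T(i,j)+g_r(j)-g_l(i).$$
Then $[D_I]\ge0$.
For adjacent blocks $[A\otimes B]=[A]\otimes[B]$, because the middle terms cancel.
We claim that if $I$ has height $\eta$ in the tree then
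\begin{equation}\label{eq:slack}
(1-\varepsilon)^\eta\,[D_I]\ \le\ [T_I]\ \le\ [D_I].
\end{equation}
This is clear at a leaf.
If it holds for the children of $I$ then $(1-\varepsilon)^{\eta-1}[D_I]\le[P_I]\le[D_I]$.
In particular $[P_I]\ge0$, so the entries of $P_I$ lie in $[-2W,W]$.
The function $N$ in Lemma~\ref{lem:compress} is
$$N(i,j)=[P_I](i,j)-\min_{j'\ge i}\,[P_I](i,j')\ \le\ [P_I](i,j).$$
Therefore $(1-\varepsilon)[P_I]\le[T_I]\le[P_I]$.
This proves~(\ref{eq:slack}), and shows that the entries of $T_I$ also lie in $[-2W,W]$.

Next, $g'$ is a system of bounds.
Each index $0<m<n$ splits exactly one block, so $g'$ is well defined.
Its functions are nondecreasing by Lemma~\ref{lem:mult}\,b).
We claim that $g'_l\le T_I\otimes g'_r$ for every block $I=(l,r]$ in the tree.
Equality holds at the root and at every right child.
For the left child of $I$, the claim for $I$ gives
$$g'_l\ \le\ T_I\otimes g'_r\ \le\ T_{I'}\otimes T_{I''}\otimes g'_r\ =\ T_{I'}\otimes g'_m .$$
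At the leaves the claim says that $g'_{t-1}\le D_t\otimes g'_t$.
Also $g'\ge g\ge-W$.
Indeed, $g'_n=g_n$, and if $g'_r\ge g_r$ then $T_J\otimes g'_r\ge T_J\otimes g_r\ge g_l$ for any block $J=(l,r]$ in the tree, since $[T_J]\ge0$.

Each round at least halves the gap.
Using~(\ref{eq:slack}) at the root, and $(1-\varepsilon)^H\ge1/2$,
$$g'_0(0)-g_0(0)\ =\ \min_j\,[T_{(0,n]}](0,j)\ \ge\ \tfrac12\min_j\,[D_{(0,n]}](0,j)\ =\ \tfrac12\big(\OPT-g_0(0)\big).$$
The gap is a nonnegative integer, so it is 0 after step 2.

In step 3 each block $I$ receives a pair $(i,j)$ with $[D_I](i,j)=0$.
The root receives $(0,n)$, which qualifies because the gap is 0.
If a non-leaf block receives $(i,j)$ then $[P_I](i,j)=0$.
Choose $q\in[i,j]$ minimizing $T_{I'}(i,q)+T_{I''}(q,j)$, for which it suffices to try $i$ and the elements of $Y_I$ in $(i,j]$.
The slacks $[T_{I'}](i,q)$ and $[T_{I''}](q,j)$ are nonnegative and sum to 0.
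By~(\ref{eq:slack}) the slacks of $D_{I'}$ and $D_{I''}$ are 0 there too, so we pass $(i,q)$ to $I'$ and $(q,j)$ to $I''$.
A leaf $t$ which receives $(i,j)$ takes $h_t$ to be whichever of $i$ and $j$ is cheaper, at cost $D_t(i,j)$.
The $h_t$ are nondecreasing, and their total cost telescopes to $g_0(0)=\OPT$.

Finally, the only values of the bounds that we store are those of $g_r$ on $Z_I$, at each block $I=(l,r]$.
This is $O(n\log n)$ numbers, and is all that Lemma~\ref{lem:compress} needs.
In the downward pass, a block which knows $g'_r$ on $Z_I$ gives its right child the restriction to $Z_{I''}$.
It finds $g'_m$ on $Z_I$ by Lemma~\ref{lem:mult}\,b), which applies since $Z_I\supseteq Y_{I''}$, and gives its left child the restriction to $Z_{I'}$.
Each $T_I$ has size $O(|I|\log n\log W)$, so one level of one pass takes $\Ot(n\log W)$ work and $\Ot(1)$ depth.
This proves:

\begin{theorem}\label{thm:stair}
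A staircase problem with $n$ integer costs $c_t$, where $W=2+\sum_t|c_t|$, can be solved exactly by a deterministic algorithm with $\Ot(n\log^2W)$ work and $\Ot(\log W)$ depth.~$\Box$
\end{theorem}

\section{Regression Algorithms}\label{sec:regression}

In this section the weights are integers in $[1,U]$, where $U\ge2$.

\subsection{$\mathbf{L_0}$ Regression on a Linear Order}

Replace the function values by their ranks $1,\dots,\ell$.
For each vertex $v$, in order, create two terms of a staircase problem.
The first has cost $-w(v)$ and height $f(v)$, and the second has cost $w(v)$ and height $f(v)+1$.
If a solution assigns them $h\le h'$, then lowering $h'$ to $h$ keeps it feasible and does not increase its cost.
The two terms then contribute $-w(v)\one(h=f(v))$.
Thus an optimal solution, clipped to $[1,\ell]$, maximizes the weight of the unchanged vertices.
For strictly increasing subsequences, first give equal values distinct ranks which decrease from left to right.

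\begin{theorem}\label{thm:L0}
For a sequence of $n$ values with integer weights in $[1,U]$, an $L_0$ isotonic regression, and an increasing subsequence of maximum weight, can be found deterministically with $\Ot(n\log^2U)$ work and $\Ot(\log U)$ depth.~$\Box$
\end{theorem}

\subsection{Partitioning in Two Dimensions}\label{sec:partition}

A set $S\subseteq V$ is an \textit{upper set} if $u\in S$ and $u\prec v$ imply $v\in S$.
Given costs $\kappa$ on the points, finding an upper set of minimum total cost in the plane is a staircase problem.
Sort the points lexicographically, and let $y_t$ be the rank of the second coordinate of point $t$ among the distinct second coordinates, in decreasing order.
Then point $u$ precedes point $t$ iff $u<t$ and $y_u\ge y_t$.
For nondecreasing $h$, the set $\{t:h_t\ge y_t\}$ is an upper set.
Every upper set $S$ arises in this way, by letting $h_t$ be the largest $y_u$ with $u\in S$ and $u\le t$, or 0 if there is none.

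The rest is standard partitioning~\cite{HQ,Stout13}.
Suppose $\kappa\le\kappa'$ pointwise, and the upper sets $S$ and $S'$ are optimal for $\kappa$ and $\kappa'$.
Then $S\cup S'$ is optimal for $\kappa$ and $S\cap S'$ is optimal for $\kappa'$, since
$$\kappa(S\cup S')+\kappa'(S\cap S')\le\kappa(S)+\kappa'(S').$$
Hence for costs $\kappa_1\le\dots\le\kappa_K$, optimal sets $S_1\supseteq\dots\supseteq S_K$ can be found by bisection.
Solve for the middle index, continue with the larger indices on the points inside the resulting set, and with the smaller indices on the points outside it.
Empty subproblems are dropped.
There are $\lceil\log_2(K+1)\rceil$ stages, each consisting of staircase problems on disjoint sets of points.
At the end each point $v$ knows the number $k(v)$ of sets containing it.

For $L_1$, let $a_1<\dots<a_\ell$ be the function values.
For $k<\ell$ let $\kappa_k(v)=w(v)$ if $f(v)\le a_k$, and $\kappa_k(v)=-w(v)$ otherwise.
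Up to an additive constant, the error of an isotonic $g$ with values in $[a_1,a_\ell]$ is
$\sum_k\int_{a_k}^{a_{k+1}}\kappa_k(\{g>x\})\,dx$.
So $g(v)=a_{k(v)+1}$ is optimal.

For $p>1$ let $f'$ be the unique regression, and for a threshold $x$ let
$$\kappa^x(v)=w(v)\,\mathrm{sgn}(x-f(v))\,|x-f(v)|^{p-1}.$$
The threshold theorem (see~\cite{HQ}) says that $\{f'>x\}$ and $\{f'\ge x\}$ are the smallest and largest upper sets minimizing $\kappa^x$.
Suppose the function values are integers in $[0,U]$ and $p$ is a fixed integer.
Given $\delta\in(0,1]$, round it down to a power of 2 and use its multiples in $(0,U]$ as thresholds.
Then $k(v)\delta$ is within $\delta$ of $f'(v)$.
After scaling, the costs are integers bounded by a polynomial in $U/\delta$.

For $p=2$, each value of $f'$ is the weighted mean of $f$ on its level set, so it has denominator at most $nU$.
Let $Q$ be the least power of 2 exceeding $(nU)^2$, and use the odd multiples of $1/(2Q)$ in $[0,U]$ as thresholds.
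None of these is a value of $f'$, and any two values of $f'$ are separated by one.
Thus the sets on which $k$ is constant are exactly the level sets, and their weighted means give $f'$.

\begin{theorem}\label{thm:2d}
Given $n$ points in the plane with coordinate-wise ordering and integer weights in $[1,U]$, deterministic algorithms find:
\begin{itemize}
\item[a)] an exact $L_1$ isotonic regression, with $\Ot(n\log^2U)$ work and $\Ot(\log U)$ depth;
\item[b)] the exact $L_2$ isotonic regression, if the values are integers in $[0,U]$, with $\Ot(n\log^3U)$ work and $\Ot(\log^2U)$ depth;
\item[c)] for such values, a fixed integer $p\ge3$, and $0<\delta\le1$, an isotonic function within $\delta$ of the $L_p$ regression at every point, with $\Ot(n\log^3(U/\delta))$ work and $\Ot(\log^2(U/\delta))$ depth.~$\Box$
\end{itemize}
\end{theorem}

\section{Higher-Dimensional Orderings}\label{sec:higher}

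The \textit{incidence order} of a graph has the vertices and edges as its elements, with each edge above its two endpoints.

\subsection{Four Dimensions}

In four dimensions the reduction to flows in~\cite{Stout21} can be reversed.
This follows by combining two known ideas: the relation between cuts and selection problems~\cite{Rhys,Picard}, and the fact that the incidence order of a bipartite graph has dimension at most 4 (see~\cite{TW}).

Take a directed graph with $m$ arcs, no loops or isolated vertices, positive integer capacities $c_e$ totaling $C$, a source $s$, and a sink $t$.
Subdivide every arc, giving both halves its capacity.
The new graph is bipartite, and its minimum cuts restrict to minimum cuts of the original.
If $\mathrm{in}(v)$ is the capacity entering $v$, then the capacity leaving a vertex set $X$ is
$$\sum_{e\text{ has an endpoint in }X}c_e\ -\ \sum_{v\in X}\mathrm{in}(v).$$
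Let $w(e)=c_e$, let $w(s)=\mathrm{in}(s)+2C+1$, and let $w(v)=\mathrm{in}(v)$ for the other vertices.
From the incidence order delete the element $t$, and the vertices of weight 0, which are never needed in $X$.
Let $\kappa=-w$ on vertices and $\kappa=w$ on arcs.
A minimum cost upper set must contain $s$, and its vertices are the source side of a minimum cut.

Number each side of the bipartite graph from 1 to at most $N=O(m)$, and let $\bar\imath=N+1-i$.
Use the following coordinates.
$$
\begin{array}{l|c|cc}
 & \text{4 dimensions} & \text{3 dimensions} & \text{value for }L_0\\ \hline
\text{left vertex }i & (i,\bar\imath,0,0) & (i,\bar\imath,0) & 2N+1\\
\text{right vertex }j & (0,0,j,\bar\jmath) & (0,0,j) & 2j+1\\
\text{arc between }i\text{ and }j & (i,\bar\imath,j,\bar\jmath) & (i,\bar\imath,j) & 2j
\end{array}
$$
In four dimensions the comparable pairs are exactly the incidences.
Let $f=1$ on vertices and $f=0$ on arcs, with weights $w$.
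Then $\{f'>1/2\}$ minimizes $\kappa$ for any $L_p$ regression $f'$, $1\le p<\infty$.
For $p>1$ this is the threshold theorem.
For $p=1$ the integral in Section~\ref{sec:partition} shows that $\{f'>x\}$ is optimal for almost every $x\in(0,1)$, and we take $x$ slightly above $1/2$.
Alternatively, with unit weights and $f=-\kappa$, the set where the $L_2$ regression is positive minimizes $\kappa$.

In three dimensions, with the values in the last column, the pairs $u\prec v$ having $f(u)>f(v)$ are exactly the incidences.
An $L_0$ regression changes a minimum weight set of points meeting all such pairs~\cite{Stout21}.
A set meets them all iff the vertices outside it, together with the arcs inside it, form an upper set.
Its weight differs from the cost of that upper set by a constant.
Thus:

\begin{theorem}\label{thm:4d}
Finding a minimum $s$-$t$ cut in a directed graph with $m$ arcs, having positive integer capacities totaling $C$, reduces with $\Ot(m)$ work and $\Ot(1)$ depth to one instance, on $O(m)$ points, of any of the following:
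\begin{itemize}
\item[a)] $L_p$ isotonic regression in 4 dimensions, $1\le p<\infty$, with values in $\{0,1\}$ and integer weights $O(C)$;
\item[b)] unweighted $L_2$ isotonic regression in 4 dimensions, with integer values of magnitude $O(C)$;
\item[c)] $L_0$ isotonic regression in 3 dimensions, with integer weights $O(C)$.~$\Box$
\end{itemize}
\end{theorem}

Computing the value of a maximum flow is P-hard when capacities are written in binary~\cite{GSS}, so these problems are too.
For polynomially bounded data, near-linear work and polylogarithmic depth for any of them would give the same for directed reachability and for minimum vertex cover in bipartite graphs.
We know of no such algorithm for either.

\subsection{Three Dimensions}

Schnyder~\cite{Schnyder} proved that the incidence order of a simple graph embeds in three dimensions iff the graph is planar.
This alone does not rule out a reduction, since one could add auxiliary points whose costs force other points to act together.
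Say that a finite set of points with real costs \textit{simulates} an order if each element of the order can be identified with one of the points, so that the restrictions of the minimum cost upper sets to these points are exactly the upper sets of the order.

\begin{theorem}\label{thm:3d}
The incidence order of a simple graph $G$ can be simulated by points in 3 dimensions iff $G$ is planar.
\end{theorem}

\noindent\textit{Proof.}
If $G$ is planar, use Schnyder's embedding with all costs 0.

Conversely, take a simulation with costs $\kappa$.
Form the network with an arc $s\to a$ of capacity $-\kappa(a)$ when $\kappa(a)<0$, an arc $a\to t$ of capacity $\kappa(a)$ when $\kappa(a)>0$, and an arc $a\to b$ of infinite capacity when $a\prec b$.
Fix a maximum flow.
A set $S$ of points is a minimum cost upper set iff no residual arc leaves $S\cup\{s\}$~\cite{Picard,PQ}.

The smallest optimal set $S_0$ consists of the points reachable from $s$.
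It contains no vertex or edge of $G$, since the empty set is an upper set of the incidence order.
A vertex $v$ lies in some optimal set, so it cannot reach $t$.
The smallest optimal set containing $v$ is $S_0$ together with the points reachable from $v$.
Therefore $v$ reaches an edge $e$ iff $v$ is an endpoint of $e$.
For each incidence choose a residual path from $v$ to $e$.
It avoids $s$ and $t$, so consecutive points on it are comparable.
Join them by line segments, and project to a plane along the direction $(1,1,1)$.
The two paths ending at $e$ give a curve joining the endpoints of $e$.

Suppose the projections of the path from $v$ to $e$ and the path from $v'$ to $e'$ meet.
Then there are points $z$ on the first and $z'$ on the second which differ by a multiple of $(1,1,1)$, say $z\le z'$.
Let $a$ be the lower end of the segment containing $z$, and $b$ the upper end of the segment containing $z'$.
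Then $a\le z\le z'\le b$, so either $a=b$ or $a\to b$ is a residual arc.
Hence $v$ reaches $e'$, and is an endpoint of both $e$ and $e'$.

Thus edges with no common endpoint have disjoint curves, and this remains true after a small perturbation into general position.
By the Hanani--Tutte theorem~\cite{Tutte}, a graph which can be drawn so that every two such edges cross an even number of times is planar.~$\Box$
\medskip

The upper sets of any finite order are the minimum cuts of some network.
Taking the incidence order of $K_{3,3}$ shows that no reduction to upper sets in three dimensions can reproduce all minimum cuts on a subset of its points, however many points it uses.
The theorem says nothing about reductions of other kinds.

\section{Final Remarks}\label{sec:final}

\begin{table}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|ccc|ccc|}
\multicolumn{1}{c}{} & \multicolumn{3}{c}{from earlier methods} & \multicolumn{3}{c}{here}\\ \hline
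problem & work & depth & using & work & depth & reference\\ \hline
$L_0$, linear order & $\Ot(n)$ & $n^{1/2+o(1)}$ & \cite{CF} & $\Ot(n)$ & $\Ot(1)$ & Thm~\ref{thm:L0}\\
 & $\Ot(n^2)$ & $\Ot(1)$ & \cite{AALM} & & & \\ \hline
$L_1$ and $L_2$, $d=2$ & $\Ot(n^{1.5})$ & $\Ot(\sqrt n)$ & \cite{Stout21,BGJV} & $\Ot(n)$ & $\Ot(1)$ & Thm~\ref{thm:2d}\\
 & $\Ot(n^2)$ & $\Ot(1)$ & \cite{AALM} & & & \\ \hline
\end{tabular}
\end{center}
\caption{Exact weighted regression, for integer data bounded by a polynomial in $n$}\label{tab:summary}
\end{table}

Table~\ref{tab:summary} compares the new bounds with those which follow from earlier methods.
We have not tried to minimize the logarithmic factors, and there are too many of them for the algorithms to be practical as stated.

The depth depends on $\log U$ because each round gains only one bit of accuracy.
Omitting compression removes this dependence for $L_0$ and $L_1$, at the price of $\Ot(n^2)$ work.
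We do not know whether near-linear work and polylogarithmic depth can both be achieved for arbitrary real weights.

One dimension is left unresolved for each kind of error: $d=3$ for $L_1$ and $L_2$, and $d=2$ for $L_0$.
There the boundary between two blocks is an entire staircase rather than a single height, so the tables of Section~\ref{sec:tables} do not apply.
Theorem~\ref{thm:3d} shows that three dimensions still have a planar structure which four do not, and it would be interesting to find an algorithm which exploits it.

\end{document}
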